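# Polynomial-Time Generalized Tensor Regression with Piecewise Constant Coefficients and Spatially Correlated Images

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regression on images is often regularized by assuming a coefficient tensor that is both low rank and piecewise constant. Guarantees for this model face two obstacles: the optimization is nonconvex, and spatial correlation makes the design ill conditioned. We give a polynomial-time estimator that overcomes both, for linear and logistic models with sub-Gaussian images and bounded signal strength. The image covariance is unknown. It may be any matrix within constant factors of a periodic stationary covariance whose spectrum is nonincreasing and falls by at most a constant factor per octave, so its condition number may grow as a power of the number of voxels. Suppose the coefficient has order $D$ and rank $R$, and its jumps are at least a fraction $1/s$ of the side length apart. Up to logarithmic factors, $Rs^{D/2}+R^D$ observations then suffice, and the squared prediction error is $(Rs^{D/2}+R^D)/n$. No initial estimate or singular value gap is needed. For $D\ge3$, under the tensor PCA hardness conjecture, no polynomial-time estimator can lower the exponent $D/2$ in logistic regression, whichever of these spectra is used.

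*Key words and phrases:* Computational lower bound, internal variation, piecewise constant, spatial correlation, tensor regression.

## 1. Introduction

Medical scans and other gridded measurements are multi-way arrays, and a recurring task is to relate such an array to a scalar outcome. A study may have hundreds of subjects and millions of voxels, so the coefficient must be structured. Zhou et al. (2013) impose a low CP rank. Wang et al. (2017) penalize total variation, which favors coefficients that are constant on regions. The internal variation (IV) penalty of Feng et al. (2021) combines the two structures. Bai et al. (in press) carry it to generalized linear models. Under a restricted eigenvalue condition, they state an error bound governed by the rank and the number of jumps, in which the number of voxels enters logarithmically.

Two obstacles separate such a bound from a guarantee for imaging studies. The first is computational, since the bound concerns the global minimizer of a nonconvex criterion. Polynomial-time methods that use low rank alone need a sample size polynomial in the side length $p$. For third-order tensors of small rank $R$, it is $Rp^2$ in Chen et al. (2019) and $Rp^{3/2}$ in Han et al. (2022), the latter for independent Gaussian voxels. Luo and Zhang (2024) give low-degree evidence that $p^{D/2}$ is unavoidable at order $D$. Methods that use piecewise constancy alone must estimate about $s^D$ parameters when each mode has $s$ jumps. In related models, adding convex penalties does no better than using the best single one (Oymak et al., 2015).

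The second obstacle is that neighboring voxels are strongly correlated. Consider a stationary image with spectrum $(1+\|\omega\|^2)^{-\alpha}$, where $\alpha>1/2$. A constant coefficient has Rayleigh quotient $1$, while a slab one voxel thick has quotient of order $1/p$. Such a slab is the error made by misplacing one edge, so even the restricted condition number is at least of order $p$. The analyses above, and the recent convex framework of Huang et al. (2026), depend on eigenvalue constants of this kind. For sparse regression, Kelner et al. (2021) remove this dependence by preconditioning when the dependency graph has small treewidth, which an image lattice does not have. Preconditioning also conflicts with low rank, because whitening by a nonseparable covariance destroys it.

We know of no polynomial-time guarantee that exploits both structures under such correlation. Our aim is to give one and to determine its best possible dependence on $s$.

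The paper makes three contributions. First, we construct an estimator that standardizes the image in a tensor product wavelet basis and passes row spaces between scales. The expensive spectral search is then needed only at coarse scales. Second, we prove an oracle inequality for sub-Gaussian designs whose covariance is comparable to a monotone weighting of the scales (Theorem 1). These designs include periodic Matérn-type fields. For bounded signals with jumps at least $p/s$ apart, the sample size is $Rs^{D/2}+R^D$ up to logarithms, whatever the condition number. Third, we prove lower bounds for every stationary spectrum in our class (Theorem 2). The term $R^D+Rs$ is necessary for all estimators. For $D\ge3$, the exponent $D/2$ is necessary in polynomial time under the tensor PCA conjecture.

Several ingredients are borrowed. Near-diagonalization by wavelets is classical (Donoho, 1995), and Reiss et al. (2015) regress on images in the wavelet domain. Coarse-to-fine tensor learning appears in Park et al. (2020). Our update extends the tangent projection of Koch and Lubich (2010). It uses oversized truncation as in Jain et al. (2014), and an unbiased Gram matrix in the spirit of Xia and Yuan (2019). The main new step is Lemma 5, which bounds what the update misses at fine scales by a small multiple of the current error.

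Section 2 introduces the model, Section 3 the estimator and Section 4 its properties. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Methodology

### 2.1 Notation and Operations

Fix $D\ge2$ and let $p=2^J$. Tensors in $\mathbb R^{p\times\cdots\times p}$ are indexed cyclically and identified with their vectorizations when convenient. We write $\mathcal A_{(d)}$ for the mode-$d$ matricization, and call its rows and columns the mode-$d$ rows and columns of $\mathcal A$. The product $\mathcal A\times_d W$ multiplies $\mathcal A_{(d)}$ by $W$ on the left, and $\circ$ is the outer product. The Euclidean or Frobenius norm is $\|\cdot\|$. The operator, nuclear and sub-Gaussian norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm sg}$. We set $\|u\|_{\rm TV}=\sum_i|u_{i+1}-u_i|$.

We use the periodized orthonormal Daubechies basis of $\mathbb R^p$ with $N$ vanishing moments (Daubechies, 1992). Level $0$ is the constant vector. Level $k\in\{1,\dots,J\}$ consists of the $2^{k-1}$ translates of one vector by multiples of $p/2^{k-1}$. Each of these sums to zero and is supported on a cyclic interval of at most $4Np/2^k$ sites. Each site lies in at most $2N$ such intervals per level.

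Let $W_k$ have the level-$k$ vectors as rows. Then $P_\ell=\sum_{k\le\ell}W_k^TW_k$ is a projection of rank $2^\ell$. For $j\in\{0,\dots,J\}^D$, the *block* $j$ of $\mathcal A$ is
$$\mathcal A_j=\mathcal A\times_1W_{j_1}\cdots\times_DW_{j_D}.$$
The *$d$-line through $j$* is the set of $J+1$ indices that agree with $j$ outside coordinate $d$.

### 2.2 Model framework

We observe $n$ independent copies of $(y,z,\mathcal X)$, where $z\in\mathbb R^q$ and $\mathcal X$ is an image. We assume
$$E(y\mid z,\mathcal X)=\psi'\big(z^T\kappa+\langle\mathcal X,\mathcal A\rangle\big)\tag{2.1}$$
for a known function $\psi$. The linear model has $\psi(t)=t^2/2$, and the logistic model has $\psi(t)=\log(1+e^t)$.

Put $x=(z,\mathcal X)$, $\theta=(\kappa,\mathcal A)$ and $\Sigma=E(xx^T)$. Error is measured in the prediction norm, $\|v\|_\Sigma^2=v^T\Sigma v$.

### 2.3 Piecewise constant coefficients

Let $\mathcal U_d$ be the column space of $\mathcal A_{(d)}$. A site $i$ is a *jump* of $\mathcal U_d$ if $u_{i+1}\ne u_i$ for some $u\in\mathcal U_d$. Given integers $R,s\ge1$, a constant $\delta\in(0,1]$ and $m=2^\ell\le p$, define $\mathcal F_\delta(R,s,m)$ as the set of tensors such that every $\mathcal U_d$ has dimension at most $R$, has at most $s$ jumps, and satisfies
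$$\|(I-P_\ell)u\|\le\delta\|P_\ell u\|\qquad\text{for all }u\in\mathcal U_d.\tag{2.2}$$
A tensor of CP rank $R$ with $s'$ jumps per factor, as in the IV model, meets the first two requirements with $s=Rs'$.

We call $m$ the *resolution*. Condition (2.2) always holds with $m=p$. It asks only for constant relative accuracy, so discarding the levels above $\ell$ would in general leave a constant bias.

**Proposition 1.** *For every $\ell$ and every $u\in\mathbb R^p$,*
$$\|(I-P_\ell)u\|^2\le 8N^2p\,2^{-\ell}\|u\|_{\rm TV}^2.$$
*If the jumps of $u$ are at least $p/s$ apart, then also $\|(I-P_\ell)u\|^2\le32N^2s\,2^{-\ell}\|u\|^2$.*

Hence, if the jumps of every $\mathcal U_d$ are at least $p/s$ apart, (2.2) holds for some $m\le128N^2s/\delta^2$. Separation is not necessary. A rank-one tensor whose factors obey $\|a_d\|_{\rm TV}\le V\|a_d\|/\sqrt p$ has resolution $O(1+V^2)$, however many jumps it has.

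## 3. Estimation

### 3.1 Multiscale standardization

The inputs are $R$, $s$, a number of rounds $T$, a step size $\eta$, an integer $M\ge2$ and a radius $B_1$. Put $s_0=2Ns$. Split the sample into $3T+1$ batches of size $b=\lfloor n/(3T+1)\rfloor$.

Let $\widehat w_j$ be the average, over the first batch, of the squared first entry of $\mathcal X_j$. Define the standardized covariate and parameter by
$$\xi=\big(z,(\widehat w_j^{-1/2}\mathcal X_j)_j\big),\qquad\beta=\big(\kappa,(\mathcal B_j)_j\big),\qquad\mathcal B_j=\widehat w_j^{1/2}\mathcal A_j,$$
so that $\langle\xi,\beta\rangle=\langle x,\theta\rangle$.

If $\mathcal A\in\mathcal F_\delta(R,s,m)$, every matricization of every $\mathcal B_j$ has rank at most $R$. It also has at most $s_0$ nonzero rows, because a wavelet annihilates any vector that is constant on its supporting interval.

### 3.2 Iteration across scales

Start from $\widetilde\beta=0$, and write $\widetilde{\mathcal B}_j$ for the blocks of $\widetilde\beta$. Each round uses three new batches.

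- **Step 1.** For $i=1,2,3$, let $G^{(i)}$ be the average of $\{y-\psi'(\langle\xi,\widetilde\beta\rangle)\}\xi$ over the $i$th new batch.

- **Step 2.** For each block $j$ and mode $d$, form three orthogonal projections. Their dependence on $j$ is suppressed.
  - $V_d$ multiplies the mode-$d$ matricization on the right. It projects onto the span of the mode-$d$ rows of all $\widetilde{\mathcal B}_{j'}$ with $j'$ on the $d$-line through $j$.
  - $\Pi_d$ sets all mode-$d$ rows to zero, except those where $\widetilde{\mathcal B}_j$ is nonzero and the $Ms_0$ rows where $V_dG_j^{(1)}$ has the largest norm.
  - $Q_d$ multiplies the mode-$d$ matricization on the left. Its range is spanned by two sets of vectors. The first consists of the mode-$d$ columns of all $\widetilde{\mathcal B}_{j'}$ with $j'$ on an $e$-line through $j$, $e\ne d$. The second consists of eigenvectors for the $MR$ largest eigenvalues of the symmetric part of $(G^{(1)}_j)_{(d)}(G^{(2)}_j)_{(d)}^T$.

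- **Step 3.** Let $S$ act as the identity on the $\kappa$ coordinates, and on block $j$ as
$$S_j=Q_1\cdots Q_D+\sum_{d=1}^D(\Pi_d-Q_d)V_d.\tag{3.1}$$
Replace $\widetilde\beta$ by $\widetilde\beta+\eta SG^{(3)}$.

- **Step 4.** In each block, and in each mode in turn, keep the $Ms_0$ rows of largest norm and then truncate the singular value decomposition to rank $MR$. If $\|\widetilde\beta\|>B_1$, rescale $\widetilde\beta$ to norm $B_1$.

When fewer rows or eigenvectors exist than are requested, all are kept. After $T$ rounds, undo the standardization to obtain $\widehat\theta$.

Only sorting and matrix decompositions are involved, so the running time is polynomial in $n$ and $p^D$. The procedure does not use $\Sigma$, the noise level or the resolution $m$.

The purpose of $V_d$ is as follows. By (2.2), the mode-$d$ rows of a block with $j_d>\ell$ are linear combinations, with small coefficients, of the rows of the coarser blocks on its $d$-line. Once their span is approximately known, estimating the block is a search for a few nonzero rows.

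## 4. Theoretical Properties

We first give an oracle inequality (Theorem 1) and specialize it to separated jumps (Corollary 1). We then give lower bounds (Theorem 2). The following conditions involve constants $K\ge1$, $B>0$ and $\sigma\ge0$.

**(C1).** The function $\psi''$ is continuous with $0<\psi''\le K$. Moreover, $\|y-\psi'(\langle x,\theta\rangle)\|_{\rm sg}\le\sigma$ and $\|\theta\|_\Sigma\le B$.

**(C2).** For every $v$, $\|\langle x,v\rangle\|_{\rm sg}\le K\|v\|_\Sigma$.

**(C3).** There are unknown weights $w_j>0$, nonincreasing in each coordinate of $j$, such that every $v=(\kappa',\mathcal A')$ satisfies
$$K^{-1}\|v\|_\Sigma^2\le\|\kappa'\|^2+\sum_jw_j\|\mathcal A'_j\|^2\le K\|v\|_\Sigma^2.$$

Condition C1 covers the linear and logistic models, and C2 holds for every Gaussian design. With constant weights, C3 is the usual assumption of bounded eigenvalues. In general it places no bound on $\max_jw_j/\min_jw_j$.

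To verify C3 for correlated images, let $f$ be positive on $\{0,\dots,p/2\}^D$. Let $\Sigma_f$ be the periodic stationary covariance with eigenvalue $f(|\omega_1|,\dots,|\omega_D|)$ at the integer frequency $\omega$. Put
$$w_j=f(\lfloor2^{j_1-1}\rfloor,\dots,\lfloor2^{j_D-1}\rfloor).$$
Call $f$ *$\alpha$-regular* if it is nonincreasing in each argument and raising one coordinate of $j$ by one divides $w_j$ by at most $4^\alpha$. An example is the Matérn-type spectrum $f_0+(1+\|\omega\|^2/\omega_0^2)^{-\alpha}$, for any $f_0\ge0$ and $\omega_0\ge1$.

**Proposition 2.** *For each $\alpha\ge0$ there is $N_0$ such that, if $N\ge N_0$ and $f$ is $\alpha$-regular, then $\|\mathcal A\|^2_{\Sigma_f}\asymp\sum_jw_j\|\mathcal A_j\|^2$ for all $\mathcal A$. The constants depend only on $\alpha$, $N$ and $D$. In particular, C3 holds whenever $\Sigma$ lies between two positive constant multiples of $\mathrm{diag}(I_q,\Sigma_f)$.*

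Let $\mathcal A^\circ\in\mathcal F_\delta(R,s,2^\ell)$. Call a block *coarse* if $\max_dj_d\le\ell$, and *fine* otherwise. Write $\lambda_{jdk}$ for the singular values of $w_j^{1/2}(\mathcal A^\circ_j)_{(d)}$. The energy of the weak coarse components is
$$\mathcal E(\tau)=\sum_{j\ \rm coarse}\ \sum_{d,k}\lambda_{jdk}^2\,1\{\lambda_{jdk}\le\tau\}\ \le\ DR(\ell+1)^D\tau^2.\tag{4.1}$$
Finally, put $L=\log(np)$ and $\mathrm{df}=q+R^D+Rs$.

**Theorem 1.** *Assume (2.1) and C1–C3, and take $B_1=2KB$. There are constants $\eta,M,C$ and $\delta,\rho\in(0,1)$, depending only on $D,N,K,B,\psi$, with the following property. Let $\theta^\circ=(\kappa^\circ,\mathcal A^\circ)$ satisfy $\mathcal A^\circ\in\mathcal F_\delta(R,s,m)$ and $\|\theta^\circ\|_\Sigma\le B$. If*
$$n\ge CTL^{2D}\big(\mathrm{df}+Rm^{D/2}\big),\tag{4.2}$$
*then, with probability at least $1-1/n$,*
$$\|\widehat\theta-\theta\|_\Sigma^2\le C\left\{\rho^T+\|\theta^\circ-\theta\|_\Sigma^2+\frac{\sigma^2TL^{2D}\,\mathrm{df}}n+\mathcal E(\tau)\right\},\qquad\tau^2=\frac{C\sigma^2TLm^{D/2}}n.$$

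The four terms are the optimization error, the approximation error, the cost of the free parameters, and the energy too weak for the spectral step to find. The true coefficient need not itself be low rank or piecewise constant. If $\theta^\circ=\theta$ and $\sigma=0$, only the geometrically decaying term remains.

Taking $\theta^\circ=\theta$ and $T=\lceil\log n/\log(1/\rho)\rceil$, Proposition 1 and (4.1) give the following.

**Corollary 1.** *Assume (2.1) and C1–C3, and tune the estimator as above. Suppose that, in each mode, $\mathcal A$ has rank at most $R$ and jumps at least $p/s$ apart. If $n\ge CL^{2D+1}(q+R^D+Rs^{D/2})$, then, with probability at least $1-1/n$,*
$$\|\widehat\theta-\theta\|_\Sigma^2\le C(1+\sigma^2)L^{2D+1}\,\frac{q+R^D+Rs^{D/2}}n.$$
*If in addition every nonzero $\lambda_{jdk}$ in a coarse block exceeds $\tau$, then $Rs^{D/2}$ may be replaced by $Rs$ in the error bound.*

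The coefficient image is also recovered. Suppose C3 holds with $w_j\ge c\,4^{-\alpha\max_dj_d}$, as for the Matérn-type spectrum. Apply $P_k$ to $\widehat{\mathcal A}$ in every mode, and call the result $\widehat{\mathcal A}^{[k]}$. In the setting of Corollary 1, C3 and Proposition 1 give
$$\|\widehat{\mathcal A}^{[k]}-\mathcal A\|^2\le C4^{\alpha k}\|\widehat\theta-\theta\|_\Sigma^2+Cs2^{-k}\|\mathcal A\|^2.$$
For bounded $\|\mathcal A\|$, the Frobenius error thus also depends on $p$ only through logarithms.

Our computational lower bound rests on the standard hardness conjecture for the tensor PCA model of Richard and Montanari (2014). For evidence from hypergraph planted clique, see Zhang and Xia (2018) and Brennan and Bresler (2020). As usual, algorithms may use real arithmetic and Gaussian sampling.

**Conjecture (tensor PCA).** *Fix $D\ge3$ and $\epsilon>0$. Let $\mathcal Z\in\mathbb R^{k\times\cdots\times k}$ be standard Gaussian, and let $u_1,\dots,u_D$ be independent and uniform on $\{\pm k^{-1/2}\}^k$. Every randomized polynomial-time test of $\mathcal Z$ against $k^{D/4-\epsilon}u_1\circ\cdots\circ u_D+\mathcal Z$ has error probabilities summing to at least $1/2$ for all large $k$.*

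Fix $\alpha$ and let $f$ be $\alpha$-regular. Let $s$ be a power of two with $2R\le s\le p$. Let $\mathcal G$ consist of the tensors that are constant on the cells of the regular $s\times\cdots\times s$ grid, have rank at most $R$ in each mode, and satisfy $\|\mathcal A\|_{\Sigma_f}\le1$. For $\mathcal A\in\mathcal G$, consider the case-control model
$$y\sim\mathrm{Bernoulli}(1/2),\qquad\mathcal X\mid y\sim \mathcal N\big((y-\tfrac12)\Sigma_f\mathcal A,\ \Sigma_f\big).\tag{4.3}$$
By Bayes' rule, this is the logistic model with coefficient $\mathcal A$ and $q=0$. It has $\Sigma_f\preceq\Sigma\preceq\frac54\Sigma_f$. With $N=N_0$, it satisfies C1–C3 with constants depending only on $\alpha$ and $D$, so Corollary 1 applies.

**Theorem 2.** *In model (4.3), the following hold even if $f$ is known.*

*(a) If $n\ge R^D+Rs$, every estimator satisfies $\sup_{\mathcal G}E\|\widehat{\mathcal A}-\mathcal A\|_\Sigma^2\ge c(R^D+Rs)/n$, where $c>0$ is an absolute constant.*

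*(b) Let $D\ge3$ and $\epsilon>0$, and assume the tensor PCA conjecture. Let $s\to\infty$, with $p$ and $n$ polynomially bounded in $s$, with $n\ge Rs^{D/2}$, and with $(R,p,n,f)$ computable in time polynomial in $s$. Then no randomized polynomial-time estimator satisfies, for all large $s$,*
$$\inf_{\mathcal G}P\left(\|\widehat{\mathcal A}-\mathcal A\|^2_\Sigma\le\frac{Rs^{D/2-\epsilon}}n\right)\ge0.9.$$

Under these assumptions, Corollary 1 is optimal among polynomial-time estimators up to logarithms and a factor $s^\epsilon$. The exponent is the same for every regular spectrum. For a three-dimensional image and bounded rank, the coefficient has of order $s$ free parameters and $s^3$ constant pieces, and its worst-case polynomial-time error is about $s^{3/2}/n$.

## 5. Discussion

We have shown that low rank and piecewise constancy can be exploited together in polynomial time for strongly correlated images. Under C1–C3 and with separated jumps, the sample size is set by the spacing of the jumps, and the voxel count enters only logarithmically.

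The results have several limits. The estimator is not the IV minimizer, and it is low rank block by block rather than globally. Condition C3 is verified for periodic fields with polynomially decaying spectra, and we have not treated other boundary conditions or faster decay. The bound on $\psi''$ excludes the unrestricted Poisson model. Optimality is established for jumps spaced $p/s$ apart, and is not claimed when $m$ is much larger than $s$. We have not optimized the logarithmic factors or studied the method numerically. Valid inference for a subregion selected from $\widehat{\mathcal A}$ remains a natural next question.

## 6. Supplementary Material

### S.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $v$ be a wavelet of level $k\ge1$ with supporting interval $I$. It has unit norm and sums to zero, so
$$\langle u,v\rangle^2\le4Np2^{-k}\,\mathrm{osc}_I(u)^2,$$
where $\mathrm{osc}_I(u)$ is the range of $u$ on $I$. Over one level, $\sum_I\mathrm{osc}_I(u)^2\le2N\|u\|_{\rm TV}^2$. Summing over $k>\ell$ proves the first claim.

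The second claim is trivial if $2^\ell<2Ns$. Otherwise, each interval at a level $k>\ell$ has at most $p/s$ sites and contains at most one jump. Every constant piece of $u$ has at least $p/s$ sites. Hence
$$\sum_I\mathrm{osc}_I(u)^2\le2N\sum_i(u_{i+1}-u_i)^2\le8N(s/p)\|u\|^2,$$
and we again sum over $k>\ell$. ∎

*Proof of Proposition 2.* Let $F_0$ project onto frequency $0$. For $k\ge1$, let $F_k$ project onto the frequencies $2^{k-2}<|\omega|\le2^{k-1}$. We first show, in one dimension, that
$$\|F_kW_j^T\|_{\rm op}\le C2^{-(\alpha+1)|k-j|}.\tag{S.1}$$
This is immediate if $j=0$ or $k=0$.

Let $m_0$ be the Daubechies low-pass symbol and $\widehat\phi(t)=\prod_{i\ge1}m_0(t/2^i)$. We use three facts from Daubechies (1992, Chapters 6 and 7):

- $|m_0(t+\pi)|\le C\min(1,|t|^N)$;
- $\widehat\phi$ is continuous and has no zero on $[-\pi,\pi]$;
- for any fixed $r$, $|\widehat\phi(t)|\le C(1+|t|)^{-r}$ once $N$ is large enough.

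Take $r=\alpha+2$ and $N\ge r$. Put $h=p/2^{j-1}$ and $t=2\pi\omega/p\in[-\pi,\pi]$. By the filter bank construction, the level-$j$ generator $v$ has discrete Fourier transform of modulus
$$|\widehat v(\omega)|=h^{1/2}|m_0(ht/2+\pi)|\,\frac{|\widehat\phi(ht/2)|}{|\widehat\phi(t)|}.$$
On band $k$ we have $|ht|\asymp2^{k-j}$, so this is at most $Ch^{1/2}2^{-r|k-j|}$.

The transform of $W_j^Tc$ is $\widehat c\,\widehat v$. Here $\widehat c$ has period $p/h$, and $|\widehat c|^2$ sums to $(p/h)\|c\|^2$ over a period. Band $k$ is covered by $C(1+2^{k-j})$ periods. Parseval's identity gives
$$\|F_kW_j^Tc\|^2\le C(1+2^{k-j})4^{-r|k-j|}\|c\|^2,$$
which implies (S.1).

Now let $j,k$ be multi-indices and $F_k=F_{k_1}\otimes\cdots\otimes F_{k_D}$. Regularity gives $w_k\le4^{\alpha\|k-j\|_1}w_j$. Taking tensor products in (S.1),
$$w_k^{1/2}\|F_k\mathcal A\|\le C\sum_j2^{-\|k-j\|_1}w_j^{1/2}\|\mathcal A_j\|.$$
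The same inequality holds with the Fourier and wavelet decompositions exchanged. Young's convolution inequality yields $\sum_kw_k\|F_k\mathcal A\|^2\asymp\sum_jw_j\|\mathcal A_j\|^2$. Finally, $w_k\le f\le4^{\alpha D}w_k$ on band $k$. ∎

### S.2 Auxiliary lemmas

We work under the assumptions of Theorem 1. In Lemmas 1–5, constants depend only on $D,N,K,B,\psi$, and in particular not on $M$. By (4.2), $b\ge n/(8T)$ and $b/L$ exceeds any required constant.

By C2, C3 and Bernstein's inequality (Vershynin, 2018), with probability at least $1-1/(2n)$,
$$w_j/(2K)\le\widehat w_j\le2Kw_j\qquad\text{for all }j.$$
Condition on a first batch with this property. The Euclidean norm of a standardized parameter is then within a factor $2K$ of its $\Sigma$-norm, and $\|\langle\xi,v\rangle\|_{\rm sg}\le C\|v\|$. Moreover,
$$\widehat w_{j'}\le4K^2\widehat w_j\quad\text{whenever }j'\ge j\text{ coordinatewise}.\tag{S.2}$$

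Fix one round and condition on all earlier batches. Let $\beta^\circ$, with blocks $\mathcal B_j^\circ$, be the standardized form of $\theta^\circ$. The vectors $\beta$, $\beta^\circ$ and $\widetilde\beta$ have norm at most $B_1$. No operation in Step 4 increases a rank or creates a nonzero row in any mode. Hence every matricization of $\widetilde{\mathcal B}_j$ has rank at most $MR$ and at most $Ms_0$ nonzero rows. Put
$$H=\beta^\circ-\widetilde\beta,\qquad e_0=\|\beta-\beta^\circ\|,\qquad g=EG^{(i)},\qquad\zeta^{(i)}=G^{(i)}-g,$$
$$\nu=(\sigma+\|H\|+e_0)/\sqrt b,\qquad\Lambda=Lm^{D/2}.$$

**Lemma 1.** *There are constants $0<a\le1\le a_1$ such that $\langle H,g\rangle\ge a\|H\|^2-Ce_0^2$ and $\|g\|^2\le a_1(\|H\|^2+e_0^2)$.*

*Proof.* Let $v=\beta-\widetilde\beta$. Then $g=E(\varpi\langle\xi,v\rangle\xi)$, where $\varpi\in(0,K]$ is the average of $\psi''$ between $\langle\xi,\widetilde\beta\rangle$ and $\langle\xi,\beta\rangle$. By Cauchy–Schwarz, $\|g\|\le C\|v\|$.

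Let $O$ be the event that one of these two predictors exceeds $t$ in absolute value. Then
$$E(\langle\xi,v\rangle^21_O)\le C\|v\|^2P(O)^{1/2}\le\tfrac12E\langle\xi,v\rangle^2$$
for a large constant $t$. Outside $O$, we have $\varpi\ge\min_{[-t,t]}\psi''>0$. Thus $\langle v,g\rangle\ge c\|v\|^2$. Both claims follow because $\|v-H\|=e_0$. ∎

**Lemma 2.** *Let $k\ge L$, and let $\mathcal V$ be a set of at most $e^k$ unit vectors that is independent of batch $i$. For each constant $c_1$ there is $C$ such that $\max_{v\in\mathcal V}|\langle\zeta^{(i)},v\rangle|\le C\nu\sqrt k$ with probability at least $1-4e^{-c_1L}$.*

*Proof.* The residual $r=y-\psi'(\langle\xi,\widetilde\beta\rangle)$ has $\|r\|_{\rm sg}\le C\nu\sqrt b$. If $k\le b$, apply Bernstein's inequality to the sub-exponential variable $r\langle\xi,v\rangle$ and take a union bound.

If $k>b$, apply it to the squares. With the stated probability, the batch average of $r^2$ is at most $C\nu^2b$, and that of $\langle\xi,v\rangle^2$ is at most $Ck/b$ for all $v\in\mathcal V$. Cauchy–Schwarz gives $|\langle G^{(i)},v\rangle|\le C\nu\sqrt k$. Also $|\langle g,v\rangle|\le C\nu\sqrt b\le C\nu\sqrt k$. ∎

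Taking nets of spheres gives two consequences.

- **(N1)** For $k\ge L$ and any family of at most $e^k$ subspaces of dimension at most $k$, all projections of $\zeta^{(i)}$ onto these subspaces have norm at most $C\nu\sqrt k$.
- **(N2)** If a matricized block of $\zeta^{(i)}$ has $n_1$ rows and is multiplied on the right by a projection of rank at most $n_2$, the product has operator norm at most $C\nu(n_1+n_2+L)^{1/2}$.

The subspaces and the projection must be independent of batch $i$. We use these bounds at most $CT(J+1)^D$ times in all. For large $c_1$, their total failure probability is at most $1/(2n)$. We assume from now on that they hold.

**Lemma 3.** *For every coarse block $j$ and every $d$,*
$$\big\|\{(I-Q_d)g_j\}_{(d)}\big\|_{\rm op}^2\le\frac{3\|g_j\|^2}{MR}+C\nu^2\Lambda.$$

*Proof.* Let $F$, $Z_1$ and $Z_2$ be the mode-$d$ matricizations of $g_j$, $\zeta^{(1)}_j$ and $\zeta_j^{(2)}$. They have at most $m$ rows and $m^{D-1}$ columns. Let $P$ and $P'$ project onto the row spaces of $F$ and $Z_2$. Both have rank at most $m$, and $P'$ is independent of batch 1. By (N2),
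$$\|Z_1P\|_{\rm op},\ \|Z_2P\|_{\rm op},\ \|Z_1P'\|_{\rm op}\le C\nu(m+L)^{1/2},\qquad\|Z_2\|_{\rm op}\le C\nu(m^{D-1}+L)^{1/2}.$$
Let $\Gamma$ be the symmetric part of $(F+Z_1)(F+Z_2)^T$. For every unit vector $v$,
$$|v^T(\Gamma-FF^T)v|\le\|F^Tv\|\big(\|Z_1P\|_{\rm op}+\|Z_2P\|_{\rm op}\big)+\|Z_1P'\|_{\rm op}\|Z_2\|_{\rm op}\le\tfrac12\|F^Tv\|^2+C\nu^2\Lambda.$$

There is nothing to prove if $Q_d=I$. Otherwise, by the min-max principle, the $(MR+1)$th largest eigenvalue of $\Gamma$ is at most $\frac32\|F\|^2/(MR)+C\nu^2\Lambda$. If $Q_dv=0$, this eigenvalue bounds $v^T\Gamma v$. The claim follows from $\frac12\|F^Tv\|^2\le v^T\Gamma v+C\nu^2\Lambda$. ∎

**Lemma 4.** *Each row or rank truncation in Step 4 multiplies the distance from a block to $\mathcal B^\circ_j$ by at most $1+(M-1)^{-1/2}$.*

*Proof.* Let $Z$ and $Y$ be the matricizations of the block and of $\mathcal B_j^\circ$. For row truncation, let $r=s_0$ and let $z_1\ge z_2\ge\cdots$ be the row norms of $Z$. For rank truncation, let $r=R$ and let the $z_i$ be its singular values. Pad the sequence with zeros. In both cases,
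$$(M-1)r\,z_{Mr+1}^2\le\sum_{i>r}z_i^2\le\|Z-Y\|^2.$$

The truncation is $\Pi Z$ for an orthogonal projection $\Pi$. Enlarge $\Pi$ to $\Pi'$ by adding the coordinates of the nonzero rows of $Y$, or the column space of $Y$, respectively. Then $\|(\Pi'-\Pi)Z\|^2\le rz^2_{Mr+1}$. Now apply the triangle inequality to $\Pi Z-Y=\Pi'(Z-Y)-(\Pi'-\Pi)Z$. ∎

The next lemma is deterministic. Write $Q_{<d}=Q_1\cdots Q_{d-1}$ and
$$\mathcal R_{jd}=(I-Q_d)(I-V_d)\mathcal B^\circ_j.$$

**Lemma 5.** *For every block,*
$$(I-S_j)H_j=\sum_d(I-\Pi_d)V_dH_j+\sum_dQ_{<d}\mathcal R_{jd}.\tag{S.3}$$
*Moreover,*
$$\sum_{j\ \rm fine}\sum_d\|\mathcal R_{jd}\|^2\le4K^2D^2\delta^2\|H\|^2.\tag{S.4}$$

*Proof.* The $Q_d$ commute with one another, and $V_d$ commutes with $Q_d$ and $\Pi_d$. Let $e\neq d$. The mode-$e$ slices of a tensor in the range of $V_e$ are combinations of slices of the $\widetilde{\mathcal B}_{j'}$ on the $e$-line. Its mode-$d$ columns therefore lie in the range of $Q_d$. That is,
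$$Q_dV_e=V_e\qquad(d\ne e).\tag{S.5}$$

Telescoping gives $I-Q_1\cdots Q_D=\sum_dQ_{<d}(I-Q_d)$. By (S.5), $Q_{<d}(I-Q_d)V_d=(I-Q_d)V_d$. Substituting in (3.1),
$$I-S_j=\sum_d(I-\Pi_d)V_d+\sum_dQ_{<d}(I-Q_d)(I-V_d).$$
Since $(I-V_d)\widetilde{\mathcal B}_j=0$, this proves (S.3).

Next, for all $d$ and $e$,
$$\|\mathcal R_{jd}\|\le\|(I-V_e)\mathcal B_j^\circ\|.\tag{S.6}$$
This is clear for $d=e$. For $d\ne e$, (S.5) gives $\mathcal R_{jd}=(I-V_d)(I-Q_d)(I-V_e)\mathcal B^\circ_j$.

Fix an $e$-line, and note that $V_e$ is the same for all its blocks. Apply $W_{j_d}$ to $\mathcal A^\circ$ in every mode $d\ne e$, matricize in mode $e$, and multiply on the right by $I-V_e$. Call the result $Y$. For $j$ on the line, $(I-V_e)\mathcal B^\circ_j$ has matricization $\widehat w_j^{1/2}W_{j_e}Y$.

The columns of $Y$ lie in the column space of $\mathcal A^\circ_{(e)}$, so (2.2) gives
$$\sum_{k>\ell}\|W_kY\|^2\le\delta^2\sum_{k\le\ell}\|W_kY\|^2.$$
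Using (S.2) and summing along the line,
$$\sum_{j_e>\ell}\|(I-V_e)\mathcal B^\circ_j\|^2\le4K^2\delta^2\sum_{j_e\le\ell}\|(I-V_e)\mathcal B_j^\circ\|^2\le4K^2\delta^2\sum_{j_e\le\ell}\|H_j\|^2.$$
The last step holds because $(I-V_e)\mathcal B_j^\circ=(I-V_e)H_j$. Sum over all lines and all $e$. Every fine block has some $j_e>\ell$, so (S.6) yields (S.4). ∎

### S.3 Proof of Theorem 1

Put $\tau_0=M\sigma(\Lambda/b)^{1/2}$. Let $\widehat{\mathcal E}$ be the sum in (4.1), computed with weights $\widehat w_j$ and threshold $\tau_0$. Then $\widehat{\mathcal E}\le2K\mathcal E(\sqrt{2K}\tau_0)\le2K\mathcal E(\tau)$, provided the constant in $\tau$ is large enough. Define
$$\Omega=e_0^2+\widehat{\mathcal E}+\sigma^2L^{2D}\,\mathrm{df}/b.$$
Below, $C_M$ denotes a constant that may depend on $M$, while $C$ does not. The main task is to prove
$$|\langle(I-S)H,g\rangle|\le\tfrac a4\|H\|^2+C_M\Omega.\tag{S.7}$$
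We treat the terms of (S.3) in turn.

*Row selection.* The tensor $(I-\Pi_d)V_dH_j$ is supported on the nonzero rows of $\mathcal B_j^\circ$ that $\Pi_d$ discards. Call this set of rows $I_0$, so that $|I_0|\le s_0$.

Let $\Xi$ be the largest norm of $V_d\zeta_j^{(1)}$ restricted to a set of at most $Ms_0$ rows. The row space defining $V_d$ has dimension at most $MR(J+1)$ and is determined by earlier batches. Hence (N1) gives $\Xi\le C_M\nu(RsL)^{1/2}$.

Each row of $V_dG_j^{(1)}$ in $I_0$ is no longer than any of its $Ms_0$ largest rows. The restriction of $V_dg_j$ to $I_0$ therefore has norm at most $M^{-1/2}(\|g_j\|+\Xi)+\Xi$. By Cauchy–Schwarz over blocks,
$$\sum_{j,d}|\langle(I-\Pi_d)V_dH_j,g_j\rangle|\le DM^{-1/2}\|H\|\|g\|+C_M\nu(L^{D+1}Rs)^{1/2}\|H\|.\tag{S.8}$$

*Fine blocks.* By (S.4),
$$\sum_{j\ \rm fine}\sum_d|\langle Q_{<d}\mathcal R_{jd},g_j\rangle|\le C\delta\|H\|\|g\|.\tag{S.9}$$

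*Coarse blocks.* Work with mode-$d$ matricizations. Split the singular value decomposition of $Y=(\mathcal B_j^\circ)_{(d)}$ as $Y_1+Y_2$, where $Y_1$ carries the singular values above $\tau_0$. The part of $\mathcal R_{jd}$ coming from $Y_2$ contributes at most $\|Y_2\|\|g_j\|$ to $|\langle Q_{<d}\mathcal R_{jd},g_j\rangle|$.

The other part is $Y'=(I-Q_d)Y_1(I-V_d)$. By the construction of $Q_d$ and $V_d$,
$$(I-Q_d)Y=(I-Q_d)(H_j)_{(d)},\qquad Y(I-V_d)=(H_j)_{(d)}(I-V_d).$$
Since $Y_1$ equals $Y$ times a projection, $Y'$ has rank at most $R$ and $\|Y'\|\le\|H_j\|$. Also $Y_1=YY_1^+Y$, where $Y_1^+$ is the pseudoinverse. Hence
$$Y'=(I-Q_d)(H_j)_{(d)}\,Y_1^+\,(H_j)_{(d)}(I-V_d).$$
We obtain two bounds:
$$\|Y'\|_*\le\sqrt R\,\|H_j\|,\qquad\tau_0\|Y'\|_*\le\|H_j\|^2.\tag{S.10}$$

In this matricization, $Q_{<d}$ is right multiplication by a projection. By trace duality and Lemma 3, the contribution of $Y'$ is at most
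$$C\|Y'\|_*\left\{\frac{\|g_j\|}{\sqrt{MR}}+(\|H\|+e_0)\sqrt{\frac\Lambda b}+\frac{\tau_0}M\right\}.$$
Use the first bound in (S.10) for the first two terms and the second bound for the third. Summing over at most $CL^D$ blocks,
$$\sum_{j\ \rm coarse}\sum_d|\langle Q_{<d}\mathcal R_{jd},g_j\rangle|\le C\left\{\widehat{\mathcal E}^{1/2}\|g\|+\frac{\|H\|\|g\|}{\sqrt M}+(\|H\|+e_0)\|H\|\sqrt{\frac{RL^D\Lambda}b}+\frac{\|H\|^2}M\right\}.\tag{S.11}$$

Add (S.8), (S.9) and (S.11), and bound $\|g\|$ by Lemma 1. Choose $M$ large and $\delta$ small. Then choose the constant in (4.2) so large that $C_ML^{2D}(\mathrm{df}+Rm^{D/2})/b$ is small. The inequality $uv\le\epsilon u^2+v^2/(4\epsilon)$ now gives (S.7).

*Contraction.* The operator $S$ is self-adjoint with norm at most $D+1$. Take $\eta=a/\{2(D+1)^2a_1\}$, which does not depend on $M$. By Lemma 1 and (S.7),
$$\begin{aligned}\|H-\eta Sg\|^2&=\|H\|^2-2\eta\langle H,g\rangle+2\eta\langle(I-S)H,g\rangle+\eta^2\|Sg\|^2\\&\le(1-\eta a)\|H\|^2+C_M\Omega.\end{aligned}$$

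The spaces defining $Q_d$ and $V_d$ have dimension at most $C_MRL$, and $\Pi_d$ keeps at most $2Ms_0$ rows. Therefore
$$\operatorname{rank}S\le q+C_ML^D\{(RL)^D+(s+RL)RL\}\le C_ML^{2D}\,\mathrm{df}.$$
Since $S$ is independent of batch 3, (N1) gives $\|S\zeta^{(3)}\|^2\le C_M\nu^2L^{2D}\,\mathrm{df}$.

The error after Step 3 is $H-\eta Sg-\eta S\zeta^{(3)}$. By (4.2), its squared norm is at most $(1-\eta a/2)\|H\|^2+C_M\Omega$.

By Lemma 4, the truncations in Step 4 multiply the squared error by at most $\{1+(M-1)^{-1/2}\}^{4D}$. We take $M$ large enough that this factor is at most $1+\eta a/4$. The final rescaling is a projection onto a ball containing $\beta^\circ$, so it does not increase the error. With $\rho=1-\eta a/4$, one round gives
$$\|H_{\rm new}\|^2\le\rho\|H\|^2+C_M\Omega.$$
Iterate $T$ times from $\|H\|\le B_1$, add the approximation error $e_0$, and return to the $\Sigma$-norm. ∎

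### S.4 Proof of Theorem 2

The variables $(2y_i-1)\mathcal X_i$ are independent $\mathcal N(\Sigma_f\mathcal A/2,\Sigma_f)$ and are independent of the labels. Since $\Sigma\succeq\Sigma_f$, it suffices to work in the $\Sigma_f$-norm.

*Part (a).* Let $\chi_1,\dots,\chi_s$ be the indicators of the one-dimensional cells. The products $\chi_{i_1}\circ\cdots\circ\chi_{i_D}$ with all $i_d\le R$ span a space of dimension $R^D$. The sums $\sum_{r\le R}u_r\circ\chi_r\circ\cdots\circ\chi_r$, with each $u_r$ constant on cells, form a space of dimension $Rs$. The class $\mathcal G$ contains the unit $\Sigma_f$-ball of both spaces.

On a space of dimension $k$, in $\Sigma_f$-orthonormal coordinates, the problem is to estimate a Gaussian mean in the unit ball with noise variance $4/n$ per coordinate. For $k\le n$, Assouad's lemma on the cube $\{\pm n^{-1/2}\}^k$ gives a risk of at least $ck/n$ (Tsybakov, 2009). This proves (a).

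*Part (b).* We may assume $\epsilon<1$. Put $k=s/2=2^{\ell_0}$.

*A well-conditioned subspace.* The vectors that are constant on cells and annihilated by $P_{\ell_0}$ form a space of dimension at least $k$. Take $k$ orthonormal vectors in it. Let $\Phi$ be the induced isometry from $\mathbb R^{k\times\cdots\times k}$ into $\mathbb R^{p\times\cdots\times p}$.

A tensor $\mathcal A$ in the range of $\Phi$ has nonzero blocks only where every $j_d>\ell_0$. Proposition 2 gives $\|\mathcal A\|^2_{\Sigma_f}\le Cw_{(\ell_0,\dots,\ell_0)}\|\mathcal A\|^2$. Conversely, by Proposition 1 there is $\ell\ge\ell_0$ with $2^\ell\le Cs$ such that applying $P_\ell$ in every mode retains at least a fraction $2^{-D}$ of $\|\mathcal A\|^2$. Thus $\|\mathcal A\|^2_{\Sigma_f}\ge cw_{(\ell,\dots,\ell)}\|\mathcal A\|^2$. The two weights are comparable by regularity. With $\bar w=\|\Phi^T\Sigma_f\Phi\|_{\rm op}$, we conclude that
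$$c\bar wI\preceq\Phi^T\Sigma_f\Phi\preceq\bar wI.\tag{S.12}$$

*The reduction.* Let $2\lambda^2=k^{(D-\epsilon)/2}$. Take a tensor PCA input $\mathcal Y$ whose signal is either $0$ or $\sqrt2\lambda\mathcal T_1$, where $\mathcal T_1=u_1\circ\cdots\circ u_D$.

We use Gaussian cloning (see Brennan and Bresler, 2020). For an independent standard Gaussian $\mathcal Z'$, the tensors $\mathcal Y_\pm=(\mathcal Y\pm\mathcal Z')/\sqrt2$ have independent standard Gaussian noise. Draw independent spikes $\mathcal T_2,\dots,\mathcal T_R$ with the law of $\mathcal T_1$, and put $\mathcal Y'=\mathcal Y_++\lambda\sum_{r\ge2}\mathcal T_r$.

Let $\gamma^2=4/(n\bar w)$. The matrix $\Sigma_f/n-(\gamma^2/4)\Sigma_f\Phi\Phi^T\Sigma_f$ is positive semidefinite by the definition of $\bar w$. Add independent centered Gaussian noise with this covariance to $(\gamma/2)\Sigma_f\Phi\mathcal Y'$, and call the result $\bar{\mathcal X}$. Draw independent fair labels $y_i$ and independent $\mathcal Z_i\sim\mathcal N(0,\Sigma_f)$, with average $\bar{\mathcal Z}$. Set
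$$\mathcal X_i=(2y_i-1)(\bar{\mathcal X}+\mathcal Z_i-\bar{\mathcal Z}).$$
Under the alternative, given the spikes, this is exactly a sample from (4.3) with $\mathcal A=\gamma\lambda\Phi\sum_r\mathcal T_r$.

The Gram matrix of the spikes differs from the identity by $R(R-1)k^{-D}=o(1)$ in expected squared Frobenius norm. Its operator norm is therefore at most $2$ with probability $1-o(1)$. On that event, $\|\mathcal A\|_{\Sigma_f}^2\le8R\lambda^2/n=o(1)$, so $\mathcal A\in\mathcal G$.

*The test.* Suppose an estimator with the stated accuracy exists, and apply it to this sample. Project its output onto the range of $\Phi$ in the $\Sigma_f$ inner product, and write the projection as $\gamma\Phi\widehat{\mathcal M}$.

Under the alternative, put $\Delta=\widehat{\mathcal M}-\lambda\sum_r\mathcal T_r$. By (S.12), there is an event $O$ of probability at least $0.9-o(1)$ on which
$$\|\Delta\|^2\le CRs^{D/2-\epsilon}=o(R\lambda^2),\qquad\sum_r\langle\Delta,\mathcal T_r\rangle^2\le2\|\Delta\|^2.$$
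The simulated sample depends on the spikes only through their sum, and $O$ is symmetric in them. By exchangeability, $E(\langle\Delta,\mathcal T_1\rangle^21_O)=o(\lambda^2)$.

The reduction can compute $\mathcal M=\widehat{\mathcal M}-\lambda\sum_{r\ge2}\mathcal T_r$, which equals $\lambda\mathcal T_1+\Delta$ under the alternative. With probability at least $0.9-o(1)$, it satisfies $\langle\mathcal M,\mathcal T_1\rangle\ge\lambda/2$ and $\|\mathcal M\|\le2\lambda\sqrt R$.

Reject the null when
$$\langle\mathcal M,\mathcal Y_-\rangle>\frac{\lambda}{8\sqrt R}\|\mathcal M\|.$$
The noise in $\mathcal Y_-$ is independent of $\mathcal M$ and the spikes. Given these, with $\mathcal M\ne0$, the statistic $\langle\mathcal M,\mathcal Y_-\rangle/\|\mathcal M\|$ is Gaussian with unit variance. Its mean is $0$ under the null, and at least $\lambda/(4\sqrt R)$ on the event above.

Since $D\ge3$, $\epsilon<1$ and $R\le k$, we have $\lambda^2/R\to\infty$. The error probabilities of this polynomial-time test therefore sum to at most $0.1+o(1)$, contradicting the conjecture. ∎

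## References

Bai, Y., T. Li, and Y. Sui (in press). Generalized tensor regression with internal variation regularization. *Statistica Sinica*. doi:10.5705/ss.202024.0281.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *Conference on Learning Theory*.

Chen, H., G. Raskutti, and M. Yuan (2019). Non-convex projected gradient descent for generalized low-rank tensor regression. *Journal of Machine Learning Research 20*.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Applied and Computational Harmonic Analysis 2*.

Feng, L., X. Bi, and H. Zhang (2021). Brain regions identified as being associated with verbal reasoning through the use of imaging regression via internal variation. *Journal of the American Statistical Association 116*.

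Han, R., R. Willett, and A. R. Zhang (2022). An optimal statistical and computational framework for generalized tensor estimation. *The Annals of Statistics 50*.

Huang, Z., Z. Chen, F. Yao, and Y. Yang (2026). Tensor recovery with heterogeneous mode structures. arXiv:2611.30435.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

Kelner, J. A., F. Koehler, R. Meka, and D. Rohatgi (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Koch, O. and C. Lubich (2010). Dynamical tensor approximation. *SIAM Journal on Matrix Analysis and Applications 31*.

Luo, Y. and A. R. Zhang (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *The Annals of Statistics 52*.

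Oymak, S., A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory 61*.

Park, J. Y., K. T. Carr, S. Zheng, Y. Yue, and R. Yu (2020). Multiresolution tensor learning for efficient and interpretable spatial analysis. *International Conference on Machine Learning*.

Reiss, P. T., L. Huo, Y. Zhao, C. Kelly, and R. T. Ogden (2015). Wavelet-domain regression and predictive inference in psychiatric neuroimaging. *The Annals of Applied Statistics 9*.

Richard, E. and A. Montanari (2014). A statistical model for tensor PCA. *Advances in Neural Information Processing Systems 27*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, X., H. Zhu, and the Alzheimer's Disease Neuroimaging Initiative (2017). Generalized scalar-on-image regression models via total variation. *Journal of the American Statistical Association 112*.

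Xia, D. and M. Yuan (2019). On polynomial time methods for exact low-rank tensor completion. *Foundations of Computational Mathematics 19*.

Zhang, A. and D. Xia (2018). Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory 64*.

Zhou, H., L. Li, and H. Zhu (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association 108*.
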